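# Value of Information in Feedback Control: Large Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon rate-regulation tradeoff of a Gauss–Markov process observed by $m$ noisy sensors. The sensors share a broadcast channel, take turns within each sampling period, and pay for packets but not for listening. We compare the global optimum of the network with that of one noiseless sensor. For identical sensors with independent Gaussian noise of any variance $\sigma^2$, we prove that, as $m\to\infty$, the network does at least as well as a noiseless sensor restricted to *convex* silence sets. For large $\sigma$, no policy with any number of sensors improves on this value by more than $O(\sigma^{-2}\ln\sigma)$. For full-state measurements, we give conditions under which convexity costs nothing, and a condition under which a gap remains at every noise level. Specially correlated noise removes the convexity restriction. For every process and every $K$, we construct a Gaussian network in which any $K$ sensors are jointly almost independent of the process, and which still comes arbitrarily close to the unrestricted noiseless optimum. For large $K$, Kalman filtering of the delivered measurements in this network is almost as poor as open-loop control, under every triggering policy. Our policies send at most one packet per period, with no payload, and require very many sensors.

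**Keywords.** convex silence sets, globally optimal solutions, implicit information, rate-regulation tradeoff, sensor networks, value of information.

## 1. Introduction

The rate-regulation tradeoff describes how well a process can be controlled when every packet has a price. Soleymani, Baras, Hirche, and Johansson [1] study its global optimum for one sensor. In their solution, a packet is sent when its value of information is nonnegative, and the controller runs a linear estimator that draws no inference from silence. Measurement noise then contributes a cost that no triggering policy can remove.

With many sensors, this cost can be reduced by averaging, but every term in the average costs a packet. On the other hand, a sensor that stays silent also reveals something, and does so for free. We ask how far this effect can go when the price of a packet is fixed and the network grows. We find that silent sensors can collectively act as one noiseless event trigger. Which triggers they can reproduce depends on how their noises are correlated.

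We first review earlier work and then summarize the results.

### 1.1. Related Work

For one sensor, Lipsa and Martins [3] and Nayyar *et al.* [4] proved the optimality of symmetric thresholds for scalar and isotropic processes. Molin and Hirche [5] studied certainty equivalence. The value of information for multi-dimensional processes was developed in [1], [2], and Thelander Andrén *et al.* [6] computed trigger boundaries for second-order systems. Our benchmark lets the controller draw any inference from silence, so we do not rely on the structural theorem of [1].

For several sensors, censoring goes back to Rago *et al.* [7]. Zheng *et al.* [8], Weerakkody *et al.* [9], and Molin *et al.* [10] designed estimators for prescribed classes of triggers. These works do not determine the optimum over all policies.

The closest precedent for our first construction is ordered transmission, introduced by Blum and Sadler [11]. Braca *et al.* [12] showed that one transmission, selected by order statistics, can yield consistent detection as a network grows. Ostrometzky and Messer [13] studied estimation from extreme measurements. We use the same underlying fact, the concentration of Gaussian maxima [14]. In control, however, the network must also decide whether to transmit without spending a packet, and one packet must convey a whole vector. The first requirement is what produces the convexity restriction.

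Our second construction borrows from secret sharing. Recursive additive sharing appears in [15]. Recovering a secret from the logical OR of its shares is the basis of visual cryptography [16], [17], and the restrictions that arise for linearly generated shares are studied in [18]. The construction was also guided by hat-guessing strategies [19], depth-two approximations of parity [20], and sets with prescribed projections [21]. In our setting, the shares must be real linear measurements in Gaussian noise.

### 1.2. Overview and Outline

Let $\Psi^\circ$ be the optimal loss of one noiseless sensor, and let $\Psi^{\rm c}$ be its optimal loss over convex silence sets. Under the channel model of Section 2, we prove three results.

1. With identical sensors and independent noise, the limit of the global optimum as $m\to\infty$ lies between $\Psi^\circ$ and $\Psi^{\rm c}$. This limit tends to $\Psi^{\rm c}$ as the noise grows (Theorem 1).
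2. With full-state measurements, the limit equals $\Psi^\circ$ for isotropic processes, and also when packets are cheap relative to the regulation weights. It is strictly larger for a class of underactuated processes (Theorem 2).
3. With suitably constructed correlated noise, $\Psi^\circ$ can be approached for every process, even though any $K$ sensors together know almost nothing about it (Theorem 3).

Section 2 formulates the tradeoff, Section 3 contains the main results, and Section 4 concludes. Auxiliary lemmas are in the Appendix.

### 1.3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(a,r)$ for the closed ball of radius $r$ about $a$, and $a_+=\max\{a,0\}$. The sequence $z_0,\dots,z_k$ is denoted by $\mathbf z_k$. The distance from a real number $a$ to the nearest integer is $\|a\|_{\mathbb T}$. An $r$-net of a set is a subset that comes within distance $r$ of each of its points. The symmetric decreasing rearrangement of a function $f$ is $f^*$, and $\mathcal E^*$ is the centered ball with the volume of $\mathcal E$. All sets and policies are Borel measurable.

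## 2. Rate-Regulation Tradeoff

The process and the sensors obey
$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y^i_k=G^i_kC_kx_k+v^i_k, \tag{1}
$$
for $0\le k\le N$ and $1\le i\le m$. Here $x_k\in\mathbb R^n$, and $C_k$ has full row rank. The vectors $x_0$, $w_k$, and $v_k=(v^1_k,\dots,v^m_k)$, over all $k$, are independent centered Gaussian vectors with positive definite covariances. The covariances of $x_0$ and $w_k$ are $M_0$ and $W_k$.

A *network* is a choice of $m$, the matrices $G^i_k$, and the covariances of the $v_k$. In the *independent network* with parameters $(m,\sigma)$, we have $G^i_k=I$, and the $v^i_k$ are independent with covariance $\sigma^2I$. Any other common noise covariance can be brought to this form by rescaling $C_k$.

In each period, the sensors take turns in a fixed order. At its turn, a sensor either stays silent or broadcasts a packet, which contains its address and an arbitrary payload. Its action may depend on its own measurements, on past control inputs, and on all earlier packets, including those of the current period. The controller chooses $u_{k+1}$ from the packets sent up to period $k$. All agents may use a common random variable $\omega$ that is independent of $x_0$ and the noises. This includes private randomization as a special case.

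Let $\delta_k$ be the number of packets in period $k$. The objective is to minimize
$$
\Phi=\frac{1-\lambda}{N+1}\,\mathsf E\sum_{k=0}^N\ell_k\delta_k+\frac{\lambda}{N+1}\,\mathsf E\sum_{k=0}^N\big(x_{k+1}^TQ_{k+1}x_{k+1}+u_k^TR_ku_k\big),
$$
where $\lambda\in(0,1)$, $\ell_k>0$, $Q_k\succeq0$, and $R_k\succ0$. Starting from $S_{N+1}=Q_{N+1}$, define
$$
\Lambda_k=B_k^TS_{k+1}B_k+R_k,\qquad L_k=\Lambda_k^{-1}B_k^TS_{k+1}A_k,
$$
$$
\Gamma_k=L_k^T\Lambda_kL_k,\qquad S_k=Q_k+A_k^TS_{k+1}A_k-\Gamma_k .
$$
Let $\bar x_k$ be the state under zero input, and put
$$
z_k=C_k\bar x_k,\qquad s_k=\Lambda_{k+1}^{1/2}L_{k+1}\mathsf E[\bar x_{k+1}\mid\mathbf z_k],\qquad \theta_k=\ell_k(1-\lambda)/\lambda ,
$$
for $k<N$. By Lemma 1, minimizing $\Phi$ is equivalent to minimizing the *loss*
$$
\Psi=\mathsf E\sum_{k=0}^{N-1}\big(\theta_k\delta_k+|s_k-\hat s_k|^2\big). \tag{2}
$$
In this problem, sensor $i$ observes the sequence $G^i_kz_k+v^i_k$, which we call its *record*. The estimate $\hat s_k$ is any function of $\omega$ and the packets sent up to period $k$. The affine relation between $\Phi$ and $\Psi$ is the same for all networks. The open-loop loss is $\mathsf EX$, where $X=\sum_{k<N}|s_k|^2$.

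**Remark 1.** For $m=1$, this is the model of [1] with unrestricted payloads. Our constructions use the turns within a period for one purpose only: a sensor cancels its packet if another sensor has already transmitted.

## 3. Global Optimality Analysis of Sensor Networks

We first define the two benchmarks. Suppose that a packet in period $j-1$ has revealed $\mathbf z_{j-1}$. For $k\ge j$, let
$$
\zeta^j_k=\big(z_t-\mathsf E[z_t\mid\mathbf z_{j-1}]\big)_{t=j}^k,\qquad s^j_k=s_k-\mathsf E[s_k\mid\mathbf z_{j-1}].
$$
The residual $\zeta^j_k$ is a nondegenerate Gaussian vector independent of $\mathbf z_{j-1}$, and $s^j_k$ is a linear function of it.

**Definition 1** (Rules and value functions). A *rule at $j$* consists of offsets $c_k$ and silence sets $\mathcal S_k$ for $j\le k<N$. Its transmission time $\tau$ is the first $k$ with $\zeta^j_k\notin\mathcal S_k$, or $N$ if there is none. For continuation values $U=(U_t)$, put
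$$
F_j(c,\tau;U)=\mathsf E\Big[\sum_{k=j}^{\tau-1}|s^j_k-c_k|^2+\theta_\tau+U_{\tau+1}\Big],
$$
with the conventions $\theta_N=U_N=U_{N+1}=0$. Define, backward in $j$,
$$
V_j=\inf_{\text{all rules}}F_j(c,\tau;V),\qquad V^{\rm c}_j=\inf_{\text{rules with convex }\mathcal S_k}F_j(c,\tau;V^{\rm c}).
$$
The benchmarks are $\Psi^\circ=V_0$ and $\Psi^{\rm c}=V^{\rm c}_0$.

A choice of one rule for each $j$ is a *renewal policy* for a noiseless sensor. After a packet in period $j-1$, the estimate is $\mathsf E[s_k\mid\mathbf z_{j-1}]+c_k$ until time $\tau$, when the sensor sends its record. By Lemma 2, $\Psi^\circ$ is the global optimum for one noiseless sensor, and it is a lower bound for every network.

The next definition describes what a group of noisy sensors must do to replace a noiseless one.

**Definition 2** (Detectors). Let $\mathcal S\subseteq\mathbb R^d$ and $0<\varepsilon\le1$. Consider an ordered group of sensors with noisy linear measurements of a vector $\zeta\in\mathbb R^d$. Each sensor has an alarm rule, based on its own measurements, and a fixed label in $\mathcal B(0,1/\varepsilon)$. The group is an *$\varepsilon$-detector for $\mathcal S$* if, for each fixed $\zeta\in\mathcal B(0,1/\varepsilon)$, the following hold with probability at least $1-\varepsilon^4$:

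- (D1) If $\mathcal B(\zeta,\varepsilon)\subseteq\mathcal S$, no sensor alarms.
- (D2) If $\mathcal B(\zeta,\varepsilon)\cap\mathcal S=\varnothing$, some sensor alarms.
- (D3) If some sensor alarms, the label of the first one is within $\varepsilon$ of $\zeta$.

### 3.1. Independent Noise

Let $\Psi_m(\sigma)$ be the infimum of (2) over all policies in the independent network. It is nonincreasing in $m$, because additional sensors may stay silent. Denote its limit by $\Psi_\infty(\sigma)$.

**Theorem 1.** *For every $\sigma>0$,*
$$
\Psi^\circ\le\Psi_\infty(\sigma)\le\Psi^{\rm c}. \tag{3}
$$
*The upper bound is obtained with policies that send at most one packet per period, with no payload. Moreover, there is a constant $\kappa$, depending only on the process, the horizon, and the objective, such that*
$$
\Psi_m(\sigma)\ge\Psi^{\rm c}-\kappa\,\frac{\ln\sigma}{\sigma^2}\qquad\text{for all } m\ge1,\ \sigma\ge2. \tag{4}
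$$
*In particular, $\lim_{\sigma\to\infty}\Psi_\infty(\sigma)=\sup_{\sigma>0}\Psi_\infty(\sigma)=\Psi^{\rm c}$.*

**Remark 2.** Convex rules include all ellipsoidal triggers and all periodic schedules. Enough noisy sensors can thus reproduce the performance that any of these would have with exact measurements. A schedule fixed in advance cannot do so. To beat open loop, it must use at most $\mathsf EX/\min_{k<N}\theta_k$ packets. Its optimal loss therefore tends to $\mathsf EX$ as $\sigma\to\infty$, uniformly in $m$.

*Proof.* The first inequality in (3) is part of Lemma 2. We first build detectors for convex sets, which gives the second inequality. We then show that the silence of independent sensors is close to a mixture of convex rules, which gives (4).

**Step 1: Detectors for convex sets.** Fix a convex set $\mathcal S$ and $\varepsilon\in(0,1]$. Put $\mathcal B=\mathcal B(0,1/\varepsilon)$, $\beta=\varepsilon^3/4$, $\gamma=\beta\varepsilon^2/4$, and
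$$
f(\zeta)=\operatorname{dist}(\zeta,\mathcal S)+\beta|\zeta|^2 .
$$
If $\mathcal S$ is empty, replace the distance by $1$. By strong convexity, each point $a$ has an affine function $l_a$ with $l_a(a)=f(a)$ and
$$
f(\zeta)\ge l_a(\zeta)+\beta|\zeta-a|^2\quad\text{for all }\zeta. \tag{5}
$$
By compactness, there is a finite set $\mathcal A\subset\mathcal B$ with $\max_{a\in\mathcal A}l_a\ge f-\gamma$ on $\mathcal B$. Take the levels $t=\varepsilon/2,\ \varepsilon/2+\gamma,\dots$, ending at the first one that is at least $\max_{\mathcal B}f$.

Assign a batch of $M$ sensors, all with label $a$, to each pair $(t,a)$. Order the batches by decreasing $t$. A sensor in batch $(t,a)$, with measurement $\zeta+v$, alarms if
$$
l_a(\zeta+v)>t+\sigma|\nabla l_a|\sqrt{2\ln M}.
$$
The batch contains an alarm exactly when $l_a(\zeta)+\xi_{t,a}>t$. Here $\xi_{t,a}$ does not depend on $\zeta$, and it tends to zero in probability as $M\to\infty$ by Lemma 4. Choose $M$ so that all $|\xi_{t,a}|\le\gamma$ with probability at least $1-\varepsilon^4$. Consider this event and any $\zeta\in\mathcal B$.

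If $\zeta\in\mathcal S$, then $l_a(\zeta)+\gamma\le\varepsilon/4+\gamma<\varepsilon/2$ for all $a$, which gives (D1). If $\mathcal B(\zeta,\varepsilon)$ misses $\mathcal S$, then $\max_al_a(\zeta)-\gamma\ge\varepsilon-2\gamma>\varepsilon/2$, which gives (D2).

Suppose the first alarm is in batch $(t,a)$. Then $l_a(\zeta)>t-\gamma$. Either $t$ is the top level or all batches at level $t+\gamma$ are silent, and in both cases $f(\zeta)\le t+3\gamma$. By (5), $\beta|\zeta-a|^2\le4\gamma=\beta\varepsilon^2$, which gives (D3).

Convex sets have Lebesgue-null boundaries. Applying Lemma 3 to nearly optimal convex rules yields $\Psi_\infty(\sigma)\le\Psi^{\rm c}$.

**Step 2: Silence is nearly log-concave.** Fix $j$, offsets $c$, and a time $\tau=\min_i\tau^i$ as in Lemma 2. Let $p^i_k(\zeta)=\mathsf P(\tau^i\le k\mid\zeta^j_k=\zeta)$. Independence of the sensor noises gives
$$
\mathsf P(\tau>k\mid\zeta^j_{N-1})=q_k(\zeta^j_k),\qquad q_k=\prod_{i=1}^m(1-p^i_k).
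$$
If $\mathcal E$ is the set of records on which $\tau^i\le k$, then
$$
p^i_k(\zeta)\,e^{|\zeta|^2/2\sigma^2}=\int_{\mathcal E}e^{y^T\zeta/\sigma^2}\,\mathcal N(0,\sigma^2I)(dy). \tag{6}
$$
The right side is convex in $\zeta$.

Fix $r>0$ and put $\rho=r^2/2\sigma^2$. On $\mathcal B(0,r)$, define
$$
\mu(\zeta)=e^{(|\zeta|^2-r^2)/2\sigma^2}\in[e^{-\rho},1],\qquad \tilde q_k=\prod_{i=1}^m(1-\mu p^i_k).
$$
By (6), each factor is concave and nonnegative, so $\tilde q_k$ is log-concave. For fixed $\zeta$, the function $t\mapsto\prod_i(1-tp^i_k)$ is convex and nonincreasing on $[0,1]$. Hence
$$
q_k\le\tilde q_k\le1-\mu+\mu q_k\le q_k+\rho. \tag{7}
$$
This bound does not involve $m$.

**Step 3: Comparison with convex rules.** Let $\alpha$ be uniform on $[0,1]$ and independent of everything else. Let $\tau'$ be the first $k$ with $q_k(\zeta^j_k)\le\alpha$, or $N$ if there is none. Since $q_k(\zeta^j_k)$ is nonincreasing in $k$, the pairs $(\zeta^j_{N-1},\tau')$ and $(\zeta^j_{N-1},\tau)$ have the same law.

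Let $\tau''$ be the transmission time for the convex silence sets
$$
\mathcal S_k=\{\zeta\in\mathcal B(0,r):\tilde q_k(\zeta)>\alpha+\rho\}.
$$
By (7), $\tau''\le\tau'$. Strict inequality requires either $|\zeta^j_{N-1}|>r$ or $\alpha<q_k(\zeta^j_k)\le\alpha+\rho$ for some $k$. Its probability is therefore at most
$$
\pi:=N\rho+\max_j\mathsf P(|\zeta^j_{N-1}|>r).
$$
Stopping earlier does not increase the accumulated squared error. With $\bar T=\max_k(\theta_k+V^{\rm c}_{k+1})$, averaging over $\alpha$ gives
$$
V^{\rm c}_j\le F_j(c,\tau'';V^{\rm c})\le F_j(c,\tau;V^{\rm c})+\bar T\pi .
$$
For the network values $P_j$ of Lemma 2, it follows that
$$
V^{\rm c}_j-P_j\le\bar T\pi+\max_{t>j}(V^{\rm c}_t-P_t)_+ .
$$
Thus $\Psi^{\rm c}-\Psi_m(\sigma)\le N\bar T\pi$. Taking $r^2$ to be a sufficiently large constant multiple of $\ln\sigma$ makes the Gaussian tails at most $\sigma^{-2}$, and proves (4). ∎

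### 3.2. The Cost of Convexity

We next examine when the noiseless optimum itself is reached. Put $D_k=\Lambda_{k+1}^{1/2}L_{k+1}A_k$.

**Theorem 2.** *Suppose that $C_k=I$ for all $k$, and let $\sigma>0$ be arbitrary.*

*(a) If each $A_k$ is a nonzero multiple of an orthogonal matrix, and $M_0$, $W_k$, and $D_k^TD_k$ are positive multiples of $I$, then $\Psi_\infty(\sigma)=\Psi^\circ$.*

*(b) If $\theta_{k+1}W_k^{-1}\preceq4\Gamma_{k+1}$ for $0\le k\le N-2$, then $\Psi_\infty(\sigma)=\Psi^\circ$.*

*(c) If $N\ge2$, the weights $\ell_k$ are nonincreasing, $D_0\ne0$, and some vector $b$ satisfies $D_0b=0$ and $D_1A_0b\ne0$, then $\Psi_\infty(\sigma)>\Psi^\circ$.*

**Remark 3.** Part (a) covers all scalar processes with $D_k\neq0$. To interpret (c), take a time-invariant single-input process with invertible $A$, a constant packet price, $N\ge2$, and the stabilizing Riccati solution as terminal weight. The condition then says that the gain $L$ is nonzero and is not a left eigenvector of $A$. It holds for the sampled double integrator, whose only left eigenvectors give velocity feedback and cannot stabilize it.

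*Proof.* With full-state measurements, $\zeta^j_k=(e_j,\dots,e_k)$, where $e_{k+1}=A_ke_k+w_k$, and $s^j_k=D_ke_k$. Put $T_k=\theta_k+V_{k+1}$ and $\Delta_k=T_k-T_{k+1}$. For fixed offsets, define $g_N=0$ and
$$
H_k(e)=\Delta_k-|D_ke-c_k|^2+\mathsf E\,g_{k+1}(A_ke+w_k),\qquad g_k=(H_k)_+ . \tag{8}
$$
The function $-H_k$ is the value of information for these offsets. By backward induction, silence on $\{H_k>0\}$ is optimal, and
$$
\min_\tau F_j(c,\tau;V)=T_j-\mathsf E\,g_j(e_j).
$$
A known shift of the initial error can be absorbed into the offsets. Therefore $T_{k+1}-\mathsf E\,g_{k+1}(a+w_k)\ge V_{k+1}$ for every $a$, and so
$$
H_k(e)\le\theta_k-|D_ke-c_k|^2,\qquad0\le g_k\le\theta_k,\qquad V_k\ge V_{k+1}. \tag{9}
$$
In (a) and (b), we show that convex rules suffice in the infimum defining $V_j$. Then $V^{\rm c}=V$ by induction, and (3) gives the claim.

**Part (a).** We use the rearrangement argument of [3], [4]. Let $H^0_k$ and $g^0_k$ correspond to zero offsets. By induction they are radially nonincreasing, so their silence sets are balls. We claim that, for every set $\mathcal E$ of finite volume,
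$$
\int_{\mathcal E}g_k\le\int_{\mathcal E^*}g^0_k .
$$
Assume this at $k+1$, and let $\mathcal F=\mathcal E\cap\{H_k>0\}$. Clearly $\int_{\mathcal F}|D_ke-c_k|^2de\ge\int_{\mathcal F^*}|D_ke|^2de$. Moreover,
$$
\int_{\mathcal F}\mathsf E\,g_{k+1}(A_ke+w_k)\,de\le\int_{\mathcal F^*}\mathsf E\,g^*_{k+1}(A_ke+w_k)\,de\le\int_{\mathcal F^*}\mathsf E\,g^0_{k+1}(A_ke+w_k)\,de .
$$
The first inequality is Lemma 5. The second follows from the induction hypothesis, since both functions are integrated against the same radially nonincreasing kernel. Thus $\int_{\mathcal E}g_k\le\int_{\mathcal F^*}H^0_k\le\int_{\mathcal E^*}g^0_k$, as claimed. Integrating against the density of $e_j$ gives $\mathsf E\,g_j(e_j)\le\mathsf E\,g^0_j(e_j)$. Zero offsets are therefore optimal.

**Part (b).** Let $d$ be a unit vector and $\xi=d^TW_k^{-1/2}w_k$. The second derivative of $a\mapsto\mathsf E\,g_{k+1}(a+w_k)$ in the direction $W_k^{1/2}d$ is
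$$
\mathsf E\big[(\xi^2-1)g_{k+1}(a+w_k)\big]\le\theta_{k+1}\mathsf E(\xi^2-1)_+\le\theta_{k+1}/2,
$$
where we used (9) and $\mathsf E(\xi^2-1)_+=0.483\ldots$. Hence
$$
\nabla^2H_k\preceq A_k^T\big(\tfrac12\theta_{k+1}W_k^{-1}-2\Gamma_{k+1}\big)A_k\preceq0 .
$$
The sets $\{H_k>0\}$ are therefore convex for all offsets.

**Part (c).** Suppose that $\Psi_\infty(\sigma)=V_0$. By Lemma 2, there are offsets $c^m$ and first-packet times $\tau_m$ of independent networks with $F_0(c^m,\tau_m;V)\to V_0$. Projecting $c^m_k$ onto the range of $D_k$ does not increase this cost.

Pass to a subsequence along which each $c^m_k$ either converges or diverges in norm. If it diverges, then $\mathsf P(\tau_m>k)\to0$, and replacing it by zero increases the cost by at most $o(1)$. We thus obtain fixed offsets $c_k\in\operatorname{range}D_k$ with $F_0(c,\tau_m;V)\to V_0$. Define $H_k$ and $g_k$ from these offsets.

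Let $q^m(e)=\mathsf P(\tau_m>0\mid e_0=e)$. Then
$$
F_0(c,\tau_m;V)\ge T_0-\mathsf E[q^mH_0]\ge V_0+\mathsf E[g_0-q^mH_0],
$$
and the last integrand is nonnegative. Along a further subsequence, $q^m\to1$ almost everywhere on $\{H_0>0\}$, and $q^m\to0$ almost everywhere on $\{H_0<0\}$.

Write $q^m=\prod_i(1-p^{m,i})$. Then $q^m(e)\to1$ if and only if $\sum_ip^{m,i}(e)\to0$. By (6), the set of such $e$ is convex. It is dense in the open set $\{H_0>0\}$, so it contains that set. Since open null sets are empty,
$$
\operatorname{conv}\{H_0>0\}\cap\{H_0<0\}=\varnothing. \tag{10}
$$

We now contradict (10). By (9) and the assumption on $\ell_k$, all $\Delta_k\ge0$, and $\Delta_{N-1}>0$. Backward induction in (8) shows that $H_k>0$ on $\{D_ke=c_k\}$. In particular, $\mathsf E\,g_1(A_0e+w_0)>0$ for every $e$.

Choose $e'$ with $D_0e'=c_0$. Then $H_0>0$ on the whole line $e'+tb$. Also $H_0>0$ wherever $|D_0e-c_0|^2=\Delta_0$. By continuity and $D_0\ne0$, there is a point $e''$ with $H_0(e'')>0$ and $|D_0e''-c_0|^2>\Delta_0$.

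For a small fixed $\nu>0$, consider $e(t)=(1-\nu)e''+\nu(e'+tb)$. These points lie in the convex hull in (10), and $|D_0e(t)-c_0|^2$ is a constant larger than $\Delta_0$. Since $D_1A_0b\ne0$, (9) gives $\mathsf E\,g_1(A_0e(t)+w_0)\to0$ as $t\to\infty$. Hence $H_0(e(t))<0$ for large $t$, contradicting (10). ∎

### 3.3. Correlated Noise

The convexity restriction came from the independence of the noises. We now show that correlated noise can remove it, while making the measurements of every small group of sensors almost worthless.

**Definition 3** (Kalman policies). In a *Kalman policy*, the triggers are arbitrary and each packet contains its sender's whole record. The estimate $\hat s_k$ is the Gaussian conditional mean of $s_k$ given the delivered measurements, computed as if the senders and transmission times had been fixed in advance.

This is the natural extension to networks of an estimator that draws no inference from silence. It includes every fixed schedule with its optimal controller.

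**Theorem 3.** *Fix the process, the horizon, the objective, and $\eta>0$. There is a constant $\kappa$ with the following property. For every integer $K\ge1$, there is a family of networks indexed by $\sigma$, all with the same $m\le\exp(\kappa K^{11})$ and the same matrices $G^i_k$, such that as $\sigma\to\infty$:*

*(a) the mutual information between $\mathbf z_{N-1}$ and the joint records of any $K$ sensors is $O(\sigma^{-2})$;*

*(b) the infimum of the loss over Kalman policies is at least $\mathsf E\min\{X,K\min_{k<N}\theta_k\}-o(1)$;*

*(c) one policy, which sends at most one packet per period and no payload, has loss at most $\Psi^\circ+\eta$ for all sufficiently large $\sigma$.*

**Remark 4.** As $K$ grows, the bound in (b) tends to the open-loop loss $\mathsf EX$. No network does better than $\Psi^\circ$. The gain from interpreting silence can therefore be arbitrarily close to $\mathsf EX-\Psi^\circ$, the whole benefit of feedback. Note also that $m$ does not depend on $\sigma$. A fixed number of independent sensors would become useless as $\sigma\to\infty$.

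*Proof.* We first construct alarm rules using arithmetic modulo one, then assemble them into detectors, and finally realize them with Gaussian noise.

**Step 1: Private schemes.** A *scheme* with input $\psi$ consists of a finite vector $r$ of *masks* and finitely many *views*. A view is a finite list of entries. Each entry is an affine function of $(\psi,r)$ whose linear part has integer coefficients. Each view has an alarm rule, which is a Boolean combination of conditions that an entry lie in a given interval modulo one. The scheme is *silent* if no view alarms. Until Step 4, the masks are independent and uniform on $[0,1]$.

A scheme is *$K$-private* if, for each set of at most $K$ views, there is a real matrix $T$ such that these views depend on $(\psi,r)$ only through $r+T\psi$.

We combine schemes in two ways, always with separate masks for separate components.

- The *union* has all views of all components. It is silent exactly when every component is silent.
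- The *product* has one view for each tuple formed by taking one view from every component. This view alarms when all its members alarm. The product is silent exactly when at least one component is silent.

Both operations preserve $K$-privacy, because $K$ views of the result involve at most $K$ views of each component.

We will also use the following implication, which follows by induction on $J$:
$$
\|2^l\psi\|_{\mathbb T}\le\tfrac14\ \text{ for }l=0,\dots,J\quad\Longrightarrow\quad\|\psi\|_{\mathbb T}\le2^{-J-2}. \tag{11}
$$

**Step 2: A private scalar test.** We construct a $(2^h-1)$-private scheme $\mathsf T_h(\psi)$ with two properties:

- (P1) Silence implies $\|\psi\|_{\mathbb T}\le1/4$.
- (P2) If $\|\psi\|_{\mathbb T}\le1/8$, the scheme is silent with probability at least $11/12$.

The scheme $\mathsf T_0$ has the single view $\psi$, which alarms when $\|\psi\|_{\mathbb T}>1/4$.

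Given $\mathsf T_h$, let $\mathsf Z(\psi)$ be the union of $\mathsf T_h(\psi)$, $\mathsf T_h(2\psi)$, and $\mathsf T_h(4\psi)$. By (11), its silence implies $\|\psi\|_{\mathbb T}\le1/16$. If $\|\psi\|_{\mathbb T}\le1/32$, it is silent with probability at least $3/4$.

For each of the nine values $a\in\{-4/32,-3/32,\dots,4/32\}$, take a fresh scalar mask $r_0$ and define a *block* as the union of
$$
\mathsf Z(r_0)\quad\text{and}\quad\mathsf Z(\psi+r_0-a).
$$
Let $\mathsf T_{h+1}$ be the product of $160$ independent copies of each of these nine blocks.

If any block is silent, then $\|\psi-a\|_{\mathbb T}\le1/8$, which gives (P1). If $\|\psi\|_{\mathbb T}\le1/8$, some $a$ has $\|\psi-a\|_{\mathbb T}\le1/64$. With probability $1/32$, we have $\|r_0\|_{\mathbb T}\le1/64$, and the corresponding block is then silent with conditional probability at least $1/2$. Since $(63/64)^{160}\le e^{-5/2}<1/12$, (P2) follows.

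To check privacy, let $r'$ and $r''$ be the internal masks of the two sides of a block. Take at most $2^{h+1}-1$ views of the block. One side contributes at most $2^h-1$ of them. If it is the second side, then for some $T$ all the chosen views are functions of
$$
(r_0,\ r',\ r''+T\psi).
$$
If it is the first side, its views are functions of $r'+Tr_0$ for some $T$. All the chosen views are then functions of
$$
(r_0+\psi,\ r'-T\psi,\ r'').
$$
Thus each block, and hence $\mathsf T_{h+1}$, is $(2^{h+1}-1)$-private.

The number of views obeys $m_0=1$ and $m_{h+1}=(6m_h)^{1440}$, so $\ln m_h+2\le2\cdot1440^h$. Take the least $h$ with $2^h-1\ge K$. Then $2^h\le2K$ and $\ln m_h\le2(2K)^{11}$.

**Step 3: Detectors for arbitrary sets.** Fix $\mathcal S\subseteq\mathbb R^d$ and $\varepsilon\in(0,1]$. Put $\mathcal B=\mathcal B(0,1/\varepsilon)$, and use the input $\psi=\varepsilon\zeta/4$. Choose $J$ so that $\rho=2^{-J-2}$ satisfies $4\sqrt d\,\rho/\varepsilon\le\varepsilon/2$.

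For $b\in\mathcal B$, let $\mathsf Z_b$ be the union of the schemes
$$
\mathsf T_h\big(2^l\varepsilon(\zeta_\iota-b_\iota)/4\big),\qquad1\le\iota\le d,\quad0\le l\le J .
$$
For $\zeta\in\mathcal B$, every coordinate of $\varepsilon(\zeta-b)/4$ lies in $[-1/2,1/2]$. By (11), silence of $\mathsf Z_b$ implies $|\zeta-b|\le\varepsilon/2$. If $|\zeta-b|\le2\rho/\varepsilon$, then $\mathsf Z_b$ is silent with probability at least $(11/12)^{d(J+1)}$.

Let $\mathcal A$ be a finite $\varepsilon/4$-net of $\{\zeta\in\mathcal B:\mathcal B(\zeta,\varepsilon)\cap\mathcal S=\varnothing\}$. For $a\in\mathcal A$, put $\mathcal E_a=\{\zeta\in\mathcal B:|\zeta-a|\ge\varepsilon\}$. Let $\mathsf Y_a$ be the product of $M$ copies of $\mathsf Z_b$ for each $b$ in a finite $2\rho/\varepsilon$-net of $\mathcal E_a$. Give each view of $\mathsf Y_a$ to its own sensor, with label $a$.

If $|\zeta-a|\le\varepsilon/4$, no factor of $\mathsf Y_a$ can be silent, so $\mathsf Y_a$ alarms. This gives (D2).

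If $\zeta\in\mathcal E_a$, the probability that $\mathsf Y_a$ alarms tends to zero as $M\to\infty$, uniformly in $\zeta$ and $h$. Choose $M$ so that, for every $\zeta\in\mathcal B$, all $\mathsf Y_a$ with $\zeta\in\mathcal E_a$ are silent with probability at least $1-\varepsilon^4/3$. On this event, every alarming sensor has a label within $\varepsilon$ of $\zeta$. This gives (D3), and also (D1), because no label belongs to $\mathcal S$.

The resulting group is $K$-private. Since $J$, $M$, and the nets do not depend on $K$, the logarithm of its size is $O(K^{11})$.

**Step 4: Gaussian realization.** Since $h\ge1$, every entry contains a mask with a nonzero integer coefficient. Every entry is therefore uniform modulo one, whatever the input.

Add independent $\mathcal N(0,\nu^2)$ noise to each entry of each sensor. For a sufficiently small fixed $\nu>0$, this changes some alarm with probability at most $\varepsilon^4/3$, uniformly in the input. Next, replace the uniform masks by independent $\mathcal N(0,\sigma^2)$ variables. The alarms depend on the masks only modulo one, and the reduced masks converge in total variation to uniform variables as $\sigma\to\infty$. For all large $\sigma$, the group is thus an $\varepsilon$-detector.

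Each entry involves at most one coordinate of $\zeta$, together with masks created for that coordinate. When $\zeta$ consists of outputs from several periods, assign the entry to the period of its coordinate. Constant terms can be absorbed into the alarm rules. The measurements then have the form (1), with noise that is independent over time and has positive definite covariance.

**Step 5: Performance.** Choose a renewal policy with loss at most $\Psi^\circ+\eta/3$. Approximate its silence sets in Gaussian measure by finite unions of boxes. Because the offsets are fixed and the squared errors are integrable, this can be done at a cost of at most $\eta/3$.

Lemma 3, with tolerance $\eta/3$, supplies an $\varepsilon$ that does not depend on $K$. Build a detector for each silence set, using independent masks. This proves (c) and the bound on $m$.

By privacy, the records of any $K$ sensors are functions of $r+T\mathbf z_{N-1}$ and of independent noise, where $T$ does not depend on $\sigma$. Their mutual information with $\mathbf z_{N-1}$ is at most $\mathsf E|T\mathbf z_{N-1}|^2/2\sigma^2$. This proves (a).

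For the same reason, the conditional mean of $s_k$ given any fixed part of these records tends to zero in $L^2$. There are finitely many choices of $k$, of at most $K$ senders, and of transmission times. Let $Y_\sigma$ be the sum of the norms of all the corresponding conditional means. Then $Y_\sigma\to0$ in $L^2$.

On each sample path, a Kalman policy either sends more than $K$ packets or uses only these estimates. Its loss is therefore at least
$$
\mathsf E\min\Big\{K\min_{k<N}\theta_k,\ (\sqrt X-Y_\sigma)_+^2\Big\}.
$$
Bounded convergence proves (b). ∎

## 4. Conclusion

On a broadcast channel with turn-taking, a large network of independent noisy sensors can match any noiseless trigger with convex silence sets. When the noise is large, it can do essentially no better. With suitably correlated noise, a network can match any noiseless trigger, even if every small group of its sensors is almost uninformative. The value of a packet in a network can therefore lie almost entirely in the silence of the other sensors.

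These are limiting results, and the networks in the proofs are far too large for practical use. We have not determined the rate of convergence in $m$, or the exact value of $\Psi_\infty(\sigma)$ at finite $\sigma$ when $\Psi^\circ<\Psi^{\rm c}$. We also do not know whether the number of sensors in Theorem 3 can be polynomial in $K$.

## Appendix

The first three lemmas reduce control to estimation and relate networks to renewal policies. The first is the usual certainty-equivalence argument; see [1], [5].

**Lemma 1.** *It is optimal to take $u_0=0$ and $\delta_N=0$. With these choices, control policies correspond to estimation policies in (2), and $(N+1)\Phi/\lambda=\Psi+\text{const}$, where the constant depends on neither the policy nor the network.*

*Proof.* Completing squares with the Riccati recursion gives
$$
(N+1)\Phi/\lambda=\text{const}+\mathsf E\sum_{k=0}^N\Big(\tfrac{1-\lambda}{\lambda}\ell_k\delta_k+|\Lambda_k^{1/2}(u_k+L_kx_k)|^2\Big).
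$$
Write $x_k=\bar x_k+x^u_k$. Every agent can compute $x^u_k$ from $\omega$ and the packets, and sensors can subtract its contribution from their measurements. The substitution
$$
\hat s_k=-\Lambda_{k+1}^{1/2}(u_{k+1}+L_{k+1}x^u_{k+1})
$$
is causally invertible. It turns the squared term at time $k+1$ into $|\Lambda_{k+1}^{1/2}L_{k+1}\bar x_{k+1}-\hat s_k|^2$.

The error $\bar x_{k+1}-\mathsf E[\bar x_{k+1}\mid\mathbf z_k]$ is independent of $\mathbf z_k$, the sensor noises, and $\omega$. The expectation of this squared term is therefore $\mathsf E|s_k-\hat s_k|^2$ plus a constant. The term at time zero is minimized by $u_0=0$, and packets at time $N$ affect no input. ∎

For a given network, let *problem $j$* be problem (2) started at time $j$, with the outputs replaced by their residuals and $s_k$ replaced by $s^j_k$. Let $P_j$ be its optimal loss, so that $P_0$ is the global optimum.

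**Lemma 2.** *For every network, and also for a noiseless sensor,*
$$
P_j\ge\inf_{c,\ \tau=\min_i\tau^i}F_j(c,\tau;P)\ge V_j,
$$
*where the offsets are deterministic and $\tau^i\in\{j,\dots,N\}$ is a stopping time of the record of sensor $i$ alone.*

*Proof.* It suffices to consider policies with $\omega$ fixed. Let $\tau^i$ be the first period in which sensor $i$ would transmit if it had heard no packet, or $N$ if there is none. The first packet occurs at $\tau=\min_i\tau^i$. Before that time, the estimates are constants $c_k$.

On $\{\tau=t-1\}$, condition on all residual outputs and sensor noises before time $t$. The future residuals $\zeta^t_k$ and future sensor noises are independent of these variables. After known shifts are subtracted, the rest of the policy is admissible for problem $t$, so its conditional loss is at least $P_t$. Period $t-1$ costs at least $\theta_{t-1}$. This proves the first inequality.

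Once all sensor noises are fixed, $(c,\tau)$ is a rule in the sense of Definition 1. Thus $F_j(c,\tau;V)\ge V_j$, and the second inequality follows by backward induction. ∎

**Lemma 3.** *Fix a renewal policy with offsets $c^j_k$ and silence sets $\mathcal S^j_k$ whose boundaries are Lebesgue-null. For every $\eta>0$, there is an $\varepsilon>0$ with the following property. Suppose that a network contains an $\varepsilon$-detector for each $\mathcal S^j_k$, using measurements from periods $j,\dots,k$, and that these groups are disjoint and have mutually independent noises. Then the network comes within $\eta$ of the loss of the renewal policy, using at most one packet per period and no payload.*

*Proof.* All agents maintain a common estimate $\hat{\mathbf z}_{j-1}$, where $j-1$ is the period of the last packet; initially $j=0$. Write $\mathsf E[(z_j,\dots,z_k)\mid\mathbf z_{j-1}]=\Pi^j_k\mathbf z_{j-1}$.

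In period $k$, only group $(j,k)$ is active. By subtracting known terms from its measurements, it applies its detector to
$$
\tilde\zeta=(z_j,\dots,z_k)-\Pi^j_k\hat{\mathbf z}_{j-1}=\zeta^j_k+\Pi^j_k(\mathbf z_{j-1}-\hat{\mathbf z}_{j-1}).
$$
The first alarming sensor, if there is one, transmits. Its address identifies its label $a$. All agents then append $\Pi^j_k\hat{\mathbf z}_{j-1}+a$ to their estimate, and $\hat s_k$ is the linear function $s_k$ evaluated at $\hat{\mathbf z}_k$. If there is no packet, $\hat s_k$ is $c^j_k$ plus the linear function $\mathsf E[s_k\mid\mathbf z_{j-1}]$ evaluated at $\hat{\mathbf z}_{j-1}$.

Each group is used at most once. Its noise is therefore independent of $\tilde\zeta$ and of the event that it is active, so Definition 2 applies conditionally.

Consider any sequence of such networks with $\varepsilon\to0$. Almost surely, no $\zeta^j_k$ lies on the boundary of $\mathcal S^j_k$. By induction on $k$, (D1)–(D3) show that the transmission times agree with those of the renewal policy with probability tending to one, and that the errors in $\hat{\mathbf z}$ tend to zero in probability. The realized losses thus converge in probability.

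It remains to check uniform integrability. When a packet is sent, the newly appended error is $\tilde\zeta-a$. If $|\tilde\zeta|>1/\varepsilon$, its norm is at most $2|\tilde\zeta|$. Otherwise its norm is at most $\varepsilon$, except on an event of conditional probability at most $\varepsilon^4$, on which it is at most $2/\varepsilon$. Hence
$$
\mathsf E\big[\delta_k|\tilde\zeta-a|^4\big]\le17+16\,\mathsf E|\tilde\zeta|^4 .
$$
By induction, all estimates are bounded in $L^4$, uniformly in $\varepsilon$. The expected losses therefore converge. Since the sequence of networks was arbitrary, the claim follows. ∎

The last two lemmas are classical.

**Lemma 4** (Gaussian maxima [14]). *If $\xi_1,\xi_2,\dots$ are independent standard Gaussian variables, then $\max_{i\le M}\xi_i-\sqrt{2\ln M}\to0$ in probability.*

**Lemma 5** (Riesz inequality [22]). *For nonnegative functions $f,g,h$ on $\mathbb R^n$ that vanish at infinity,*
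$$
\iint f(x)g(x-y)h(y)\,dx\,dy\le\iint f^*(x)g^*(x-y)h^*(y)\,dx\,dy .
$$
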